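\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HT}{\hat{t}_{y\pi}}

\title{Exponential inequalities with the exact variance for conditionally negatively associated sampling designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Bernstein-type inequality for the Horvitz-Thompson estimator under an arbitrary fixed-size, conditionally negatively associated (CNA) sampling design. The bound depends only on the exact design variance $\sigma^2$ and on the range $R$ of the weighted values. It gives exponential tails on the scale $\sigma+R$, whereas the inequality of Chauvet and Gerber operates on a scale at least of order $R\sqrt n$, where $n$ is the sample size. A matching lower bound determines the worst-case tail probability over CNA designs, up to absolute constants in the exponent. Finally, under the conditional Sen-Yates-Grundy conditions alone, which we show to be weaker than CNA, we obtain an explicit inequality that always improves on that of Chauvet and Gerber and has the optimal leading constant.
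\end{abstract}

\section{Introduction}

This paper is concerned with the tail probabilities of the Horvitz-Thompson estimator $\HT$ of a total $t_y$. For conditionally negatively associated (CNA) designs of fixed size $n$ in a population of size $N$, \citet[Theorem 2]{CG} proved that
\begin{equation}\label{eq:CG}
Pr(\HT-t_y\geq N\epsilon)\leq \exp\left(-\frac{N^2\epsilon^2}{8n\{\sup|\check y_k|\}^2}\right),
\end{equation}
where the $\check y_k$ are the weighted values of the variable of interest. This bound is the same for all designs with given inclusion probabilities, so it ignores the variance reduction for which a design is usually chosen. Our main result is that the denominator in \eqref{eq:CG} may be replaced by
\[
2\sigma^2+C(\sigma+R)N\epsilon,
\]
where $\sigma^2$ is the exact variance of $\HT$, $R$ is the range of the $\check y_k$ and $C$ is an absolute constant. The sample size no longer appears. We also show that the term $\sigma N\epsilon$, which is absent from the classical Bernstein inequality, cannot be removed.

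To our knowledge, the inequalities available for general CNA designs all involve a proxy for the variance, which may exceed $\sigma^2+R^2$ by a factor of order $n$. This is so for the bounds based on negative association \citep{Shao,BC}, and for those based on the stochastic covering property \citep{PP,HS,AP}. The exact or asymptotic variance has been reached for designs with an explicit structure, notably rejective sampling \citep{BC} and determinantal sampling \citep{BD,BGST}.

Our inequality may be seen as a counterpart of the lemma of \citet{Borell}, by which a linear form of a log-concave vector has exponential tails on the scale of its standard deviation. For counts, such a property would follow from the conjecture of \citet{Pem} that a sum of CNA indicators has an ultra-log-concave distribution. That conjecture is false \citep{BBL}, and the distribution need not even be unimodal \citep{KN}. We find that, for fixed-size designs, its consequence for the tails is nevertheless true, and holds for arbitrary weights.

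The proof does not use martingales. An entropy interpolation first shows that the contributions of the units with large and with small weighted values are rarely both extreme. A recursion on the weights turns this into a bound for the fourth moment. This bound is then transferred to exponential tilts of the design, which yields a differential inequality for the Laplace transform.

Section \ref{sec:prel} contains the notation, the interpolation result (Theorem \ref{th:interp}) and the assumptions. Section \ref{sec:cna} gives the main inequality (Theorem \ref{th:main}) and its optimality (Theorem \ref{th:opt}), followed by comparisons and applications. Section \ref{sec:syg} improves \eqref{eq:CG} under the exact hypothesis used by Chauvet and Gerber (Theorem \ref{th:syg}), and Section \ref{sec:conc} lists open questions. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prel}

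\subsection{Set-up and notation}

A sample $S$ of fixed size $n$ is drawn from a population $U$ of size $N$ according to a design $p(\cdot)$. We write $I_k$ for the indicator of $\{k\in S\}$, and $\pi_k=Pr(k\in S)>0$. Given real values $y_k$, we put $\check y_k=y_k/\pi_k$ and
\[
t_y=\sum_{k\in U}y_k,\qquad \HT=\sum_{k\in S}\check y_k .
\]
Expectation and variance are denoted by $E$ and $V$. Our bounds are expressed in terms of
\[
\sigma^2=V(\HT),\qquad R=\max_{k\in U}\check y_k-\min_{k\in U}\check y_k,\qquad D=\min_{c\in\mathbb R}\sum_{k\in U}|y_k-c\pi_k| .
\]
We assume that $R>0$, since otherwise $\HT=t_y$. Clearly $R\leq 2\sup|\check y_k|$, and taking for $c$ the midrange of the $\check y_k$ gives $D\leq nR/2$.

The design is negatively associated (NA) if
\[
Cov\left[f(I_k,k\in A),\,g(I_l,l\in B)\right]\leq 0
\]
whenever $A,B\subset U$ are disjoint and $f,g$ are non-decreasing. It is CNA if it is NA and remains so after conditioning on any event of positive probability which fixes the values, $0$ or $1$, of some indicators.

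\subsection{Interpolation between nested samples}

Let $S_0\subset S_1$ be two random subsets of $U$. For $t\in[0,1]$, let $S_t$ be obtained by adding to $S_0$ each unit of $S_1\setminus S_0$ independently with probability $t$. We denote by $\nu_t$ the distribution of $S_t$, and we let
\[
\KL(\nu_t|\nu_0)=\sum_s\nu_t(s)\log\frac{\nu_t(s)}{\nu_0(s)} .
\]
The path $(\nu_t)$ depends on the joint distribution of $(S_0,S_1)$, and not only on $\nu_0$ and $\nu_1$.

\subsection{A preliminary result}

\begin{theo}\label{th:interp}
Suppose that $p(\cdot)$ is CNA. Let $A\subset U$, and let $\cE$ be an event of positive probability whose indicator is a non-increasing function of $(I_l,l\notin A)$. There exist random sets $S_0\subset S_1\subset A$ such that $S_0$ is distributed as $S\cap A$, $S_1$ is distributed as $S\cap A$ given $\cE$, and
\[
\KL(\nu_t|\nu_0)\leq t\log\frac{1}{Pr(\cE)},\qquad \forall t\in[0,1].
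\]
\end{theo}

Thus a fraction $t$ of the displacement caused by $\cE$ costs at most a fraction $t$ of the entropy. One ingredient of the proof, the convexity of the entropy along suitable binomial interpolations, is known. It is due to Hillion, and \citet[Theorem 2.2]{Samson} derives it by the method of \citet{Leonard}. We include a short proof of the version we need, by the same method.

\subsection{Assumptions}\label{sub:assum}

We work under one of the following assumptions, with the notation $\pi_{k|j}=Pr(k\in S\,|\,j\subset S)$ and $\pi_{kl|j}=Pr(k,l\in S\,|\,j\subset S)$.
\begin{itemize}
\item[$(H_0)$] The design is of fixed size and CNA.
\item[$(H_1)$] The design is of fixed size, and $\pi_{kl|j}\leq\pi_{k|j}\pi_{l|j}$ for every $j\subset U$ with $Pr(j\subset S)>0$ and all distinct $k,l\notin j$.
\end{itemize}
The inequalities in $(H_1)$ are the conditional Sen-Yates-Grundy conditions, under which \citet{CG} prove \eqref{eq:CG}. They are implied by $(H_0)$. In the other direction, the theorem of \citet{FM} states that a fixed-size design is CNA if the indicators have non-positive pairwise covariances under every conditioning on the values of some, or none, of them; see also \citet{KN}.

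The two assumptions are presented as equivalent in \citet{CG}. However, $(H_1)$ does not condition on exclusions, and it is strictly weaker. Let $n=2$, let $U$ be the union of two disjoint groups of size $m\geq3$, and put
\begin{equation}\label{eq:pairs}
p(\{k,l\})=\begin{cases} m^{-2}&\text{if $k$ and $l$ are in the same group,}\\ m^{-3}&\text{otherwise.}\end{cases}
\end{equation}
Then $\pi_k=1/m$ and $(H_1)$ holds. Now condition on the exclusion of all but two units in each group. Each remaining unit is selected with probability $1/2$, while two units of the same group are jointly selected with probability $m/(2m+4)>1/4$. Hence $(H_0)$ fails.

\section{CNA sampling designs}\label{sec:cna}

\begin{theo}\label{th:main}
There is an absolute constant $C$ such that, if Assumption $(H_0)$ holds, then
\begin{equation}\label{eq:main}
Pr(\HT-t_y\geq N\epsilon)\leq\exp\left(-\frac{N^2\epsilon^2}{2\sigma^2+C(\sigma+R)N\epsilon}\right),\qquad\forall\epsilon>0 .
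\end{equation}
\end{theo}

No condition is imposed on the inclusion probabilities, the sampling fraction or the signs of the $y_k$. Here and below, the lower tail is obtained by changing $y$ into $-y$.

The value of $C$ given by our proof, about $10^{31}$, is far too large for numerical use. Small constants are available when $\check y$ takes two values, as happens when a proportion or a distribution function is estimated with equal inclusion probabilities.

\begin{prop}\label{pr:two}
If Assumption $(H_0)$ holds and the $\check y_k$ take only two values, then
\[
Pr(\HT-t_y\geq N\epsilon)\leq 2\exp\left(-\frac{N\epsilon}{5\sigma+10R}\right),\qquad\forall\epsilon>0 .
\]
\end{prop}

We now turn to optimality. Let $Q(n,\tau,x)$ be the supremum of $Pr(\HT-t_y\geq x)$ over all populations, all CNA designs of fixed size $n$, and all variables such that $R\leq1$ and $\sigma\leq\tau$.

\begin{theo}\label{th:opt}
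There is an absolute constant $c>0$ such that, for $n$ even and $1\leq\tau\leq x\leq n/8$,
\[
\exp\left\{-32\left(\frac x\tau+\frac{x^2}{n}\right)\right\}\leq Q(n,\tau,x)\leq\exp\left\{-c\left(\frac x\tau+\frac{x^2}{n}\right)\right\}.
\]
\end{theo}

In this range, the exponent in \eqref{eq:main} is therefore of the best possible order for $x\leq n/\tau$. An exponent of order $x^2/n$, as in \eqref{eq:CG}, is the right one only from that point on.

\subsection{Comparison with \citet{CG}}

Let $\eta\in(0,1)$ and $L=\log(2/\eta)$. With probability at least $1-\eta$, inequalities \eqref{eq:CG} and \eqref{eq:main} bound $|\HT-t_y|$ respectively by
\[
\sqrt{8nL}\,\sup|\check y_k|\qquad\text{and}\qquad \sigma\sqrt{2L}+C(\sigma+R)L .
\]
We always have $\sigma^2\leq RD\leq nR^2/2$, see Appendix \ref{app:syg}. At a fixed level $\eta$, the second bound is thus never of larger order than the first. It is of smaller order as soon as $\sigma+R=o(\sqrt n\sup|\check y_k|)$, and it is of the order of the standard error whenever $\sigma\geq R$.

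The gain can be a factor of order $\sqrt n$. For instance, the design of Appendix \ref{app:opt} with $\tau=1$ has $\sigma\leq R=\sup|\check y_k|=1$ for every even $n$. The same comparison applies to \citet[Theorem 3.1]{PP}, which gives \eqref{eq:CG} when $\HT$ is viewed as a Lipschitz function for the Hamming distance.

\subsection{Comparison with \citet{BC} and \citet{BGST}}

The Bernstein inequality of \citet{BC} for NA designs involves the Poisson variance $\sum_k\pi_k(1-\pi_k)\check y_k^2$. In the example just mentioned this is at least $n/8$, even after the best centring of the $\check y_k$, whereas $\sigma^2\leq 1$.

For rejective sampling, the same authors obtain a bound of the classical Bernstein form with the asymptotic variance. For Hermitian determinantal designs, \citet[Theorem 1]{BGST} obtain Gaussian tails with the exact variance, for deviations up to order $\sigma^2/\sup|\check y_k|$. On these special classes, such bounds can decay faster than \eqref{eq:main}. Theorem \ref{th:opt} shows that the classical form does not extend to all CNA designs. Indeed, for $\tau=n^{1/4}$ and $x=n^{1/2}$, a bound $C'\exp\{-c'x^2/(\sigma^2+Rx)\}$ would give $Q\leq C'\exp(-c'n^{1/2}/2)$, whereas $Q\geq\exp\{-32(n^{1/4}+1)\}$ for even $n\geq64$.

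\subsection{Applications of Theorem \ref{th:main}}

A design is called strongly Rayleigh if its generating polynomial $E\prod_{k\in S}z_k$ does not vanish when all the $z_k$ have positive imaginary part. Such designs are CNA \citep[Theorem 4.9]{BBL}. Theorem \ref{th:main} therefore covers conditional Poisson, Sampford and pivotal sampling \citep{BJ}.

\citet{CG} also consider the procedure of \citet{Chao}, the elimination procedure of \citet{Tille96} and the generalized Midzuno method \citep{DT}. Their proof of the CNA property goes through $(H_1)$, so in view of Section \ref{sub:assum} we give a separate argument.

\begin{prop}\label{pr:designs}
Chao's procedure, Till\'e's elimination procedure and the generalized Midzuno method satisfy Assumption $(H_0)$.
\end{prop}

\begin{cor}
Theorem \ref{th:main} and Proposition \ref{pr:two} apply to these three designs.
\end{cor}

\section{The conditional Sen-Yates-Grundy conditions}\label{sec:syg}

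The proof of Theorem \ref{th:main} uses conditioning on exclusions, and we do not claim that it holds under $(H_1)$. Under this weaker assumption, \eqref{eq:CG} can still be improved.

\begin{theo}\label{th:syg}
If Assumption $(H_1)$ holds, then
\begin{equation}\label{eq:syg}
Pr(\HT-t_y\geq N\epsilon)\leq\exp\left(-\frac{N^2\epsilon^2}{2RD+\frac23RN\epsilon}\right),\qquad\forall\epsilon>0 .
\end{equation}
\end{theo}

The probability vanishes for $N\epsilon>nR$. For $N\epsilon\leq nR$, the denominator in \eqref{eq:syg} is at most $\frac53nR^2\leq\frac{20}{3}n\{\sup|\check y_k|\}^2$. Hence \eqref{eq:syg} is strictly sharper than \eqref{eq:CG} for every relevant $\epsilon$. Its leading term satisfies $2RD\leq4n\{\sup|\check y_k|\}^2$, and is much smaller than this when $y_k$ is nearly proportional to $\pi_k$.

The constant $4$ is optimal under $(H_1)$. Take $n/2$ independent strata, each sampled by \eqref{eq:pairs}, with $\check y_k=1$ on one group and $\check y_k=-1$ on the other. This design satisfies $(H_1)$, with $2RD=4n$ and $2\sigma^2=4n(1-1/m)$. Put $N\epsilon=z\sqrt n$ and let successively $n$, $z$ and $m$ tend to infinity. The central limit theorem shows that $2RD$ cannot be replaced by $\kappa RD$ in \eqref{eq:syg} for any $\kappa<2$.

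For NA designs, bounds comparable to \eqref{eq:syg} follow from the usual comparison with independent variables \citep{Shao}. The point of Theorem \ref{th:syg} is that $(H_1)$ is enough.

\section{Conclusion}\label{sec:conc}

Under any fixed-size CNA design, the Horvitz-Thompson estimator has exponential tails on the scale $\sigma+R$, and this rate cannot be improved within the class. Three questions remain open. The first is to obtain, for general variables, a constant comparable to those of Proposition \ref{pr:two}. The second is whether Theorem \ref{th:main} holds under $(H_1)$. The third is whether it holds for Brewer's method, for which \citet{CG} proved \eqref{eq:CG} directly.

\appendix
\section{Proofs}

\subsection{Notation and standard facts}

We write $s+k$ for $s\cup\{k\}$. For $a\in\mathbb R^U$, let
\[
F_a=\sum_{k\in U}a_k(I_k-\pi_k),\qquad \sigma_a^2=V(F_a),\qquad w_a^2=\sigma_a^2+R_a^2,
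\]
where $R_a=\max_k a_k-\min_k a_k$. Since the sample size is fixed, $F_a$ is unchanged when a constant is added to all the $a_k$, and $|F_a|\leq nR_a$. Inclusion probabilities equal to $0$ or $1$ are allowed in Theorem \ref{th:interp} and in Lemmas \ref{lem:joint} and \ref{lem:four}, so that these results apply to conditioned designs. We use three standard facts.
\begin{itemize}
\item[(F1)] If two distributions $\nu,\nu'$ on the subsets of a finite set satisfy $E_\nu\phi\leq E_{\nu'}\phi$ for all non-decreasing $\phi$, then they have a coupling in which the first set is contained in the second \citep{Strassen}.
\item[(F2)] For any function $\phi$, $E_{\nu'}\phi\leq\KL(\nu'|\nu)+\log E_\nu e^{\phi}$.
\item[(F3)] If $v,b>0$ and $\log Ee^{\lambda F}\leq v\lambda^2/\{2(1-b\lambda)\}$ for $0\leq\lambda<1/b$, then $Pr(F\geq x)\leq\exp\{-x^2/(2v+2bx)\}$ for $x>0$. This is Markov's inequality with $\lambda=x/(v+bx)$.
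\end{itemize}

\subsection{Proof of Theorem \ref{th:interp}}

\begin{lemma}\label{lem:ent}
Suppose that two distributions $\nu_0,\nu_1$ on the subsets of $A$ have a coupling with $S_0\subset S_1$. Then this coupling can be chosen so that $t\mapsto\sum_r\nu_t(r)\log\nu_t(r)$ is convex on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\Omega=\{(s,s'):s\subset s'\subset A\}$. Suppose first that some coupling supported on $\Omega$ is positive on all of $\Omega$. Among the couplings supported on $\Omega$, take the one with maximal entropy. It is positive on $\Omega$, because $-x\log x$ has infinite slope at $0$. By Lagrange multipliers, it is of the form $f(s)g(s')$ on $\Omega$ with $f,g>0$. Therefore $\nu_t(r)=f_t(r)g_t(r)$, where
\[
f_t(r)=\sum_{s\subset r}f(s)t^{|r\setminus s|}>0,\qquad g_t(r)=\sum_{r\subset s'\subset A}g(s')(1-t)^{|s'\setminus r|}>0 .
\]
With all indices ranging in $A$, we have
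\[
\partial_tf_t(r)=\sum_{k\in r}f_t(r\setminus\{k\}),\qquad \partial_tg_t(r)=-\sum_{k\notin r}g_t(r+k).
\]
The first identity gives, for any smooth family of functions $\phi_t$,
\begin{equation}\label{eq:diff}
\frac{d}{dt}\sum_rf_t(r)\phi_t(r)=\sum_rf_t(r)\Big\{\partial_t\phi_t(r)+\sum_{l\notin r}\phi_t(r+l)\Big\}.
\end{equation}
Write $G=g_t(r)$, $G_k=g_t(r+k)$, $G_{kl}=g_t(r+k+l)$ for $k\neq l$, and $G_{kk}=0$. Let $\Phi(t)=\sum_r\nu_t(r)\log g_t(r)$. Applying \eqref{eq:diff} twice, we obtain
\begin{align*}
\Phi'(t)&=\sum_rf_t(r)\sum_{k\notin r}G_k\Big(\log\frac{G_k}{G}-1\Big),\\
\Phi''(t)&=\sum_rf_t(r)\sum_{k,l\notin r}\Big(G_{kl}\log\frac{G_{kl}G}{G_kG_l}-G_{kl}+\frac{G_kG_l}{G}\Big).
\end{align*}
Since $x\log(x/y)-x+y\geq0$ for $x\geq0$ and $y>0$, the function $\Phi$ is convex. Taking complements in $A$ and changing $t$ into $1-t$ exchanges the roles of $f$ and $g$, so $\sum_r\nu_t(r)\log f_t(r)$ is also convex. The sum of these two functions is $\sum_r\nu_t(r)\log\nu_t(r)$.

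In the general case, mix the given coupling with the uniform distribution on $\Omega$, with weights $1-\delta$ and $\delta$, and apply the first case to the marginals of the mixture. Along a sequence $\delta\to0$, the resulting couplings converge to a coupling of $\nu_0$ and $\nu_1$ supported on $\Omega$. Convexity is preserved in the limit.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\nu_0$ be the distribution of $S\cap A$, and $\nu_1$ its distribution given $\cE$. By NA, a non-decreasing function of $S\cap A$ is non-negatively correlated with $\cE$. By (F1), we may thus take the coupling of Lemma \ref{lem:ent}. Since $\nu_1\leq\nu_0/Pr(\cE)$, both $S_0$ and $S_1$ are in the support of $\nu_0$, and $\KL(\nu_1|\nu_0)\leq\log\{1/Pr(\cE)\}$.

Let $s\subset s'$ be in the support of $\nu_0$, and let $k\in s'\setminus s$. Given $s\subset S\cap A\subset s'$, the events $\{k\in S\}$ and $\{S\cap(s'\setminus(s+k))=\emptyset\}$ have positive probabilities, and are non-negatively correlated by CNA. Hence $\nu_0(s+k)>0$. By induction, every set between $s$ and $s'$ is in the support of $\nu_0$.

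Next, for $r$ in this support and distinct $k,l\in A\setminus r$, the covariance of $I_k$ and $I_l$ given $r\subset S\cap A\subset r+k+l$ is non-positive. This reads
\[
\nu_0(r)\,\nu_0(r+k+l)\leq\nu_0(r+k)\,\nu_0(r+l).
\]
Consequently, conditionally on $(S_0,S_1)$ and with $r_{kl}=S_t\setminus\{k,l\}$,
\[
\frac{d^2}{dt^2}E\log\nu_0(S_t)=\sum_{\substack{k,l\in S_1\setminus S_0\\ k\neq l}}E\log\frac{\nu_0(r_{kl})\,\nu_0(r_{kl}+k+l)}{\nu_0(r_{kl}+k)\,\nu_0(r_{kl}+l)}\leq0 .
\]
It follows that $\KL(\nu_t|\nu_0)=\sum_r\nu_t(r)\log\nu_t(r)-E\log\nu_0(S_t)$ is convex in $t$. As it vanishes at $t=0$, it is at most $t\,\KL(\nu_1|\nu_0)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\subsubsection{Preliminary results}

\begin{lemma}\label{lem:joint}
In the setting of Theorem \ref{th:interp}, let $X=\sum_{k\in A}b_k(I_k-\pi_k)$ with $0\leq b_k\leq1$. Let $v\in(0,1]$ and $\ell\geq1$ be such that
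\[
V(X)\leq v\qquad\text{and}\qquad\log\{1/Pr(\cE)\}\leq\ell\log(e/v).
\]
Then $Pr(X\geq L\,|\,\cE)\leq17(\ell/L)^{2/3}$ for all $L>0$.
\end{lemma}

\begin{proof}
Let $z=(L/\ell)^{1/3}$. We may assume that $z^2>17$. Put $t=5z/L$, so that $t\leq t\ell=5/z^2<1$. Let $X_0$, $X_t$ and $X_1$ be the values of $X$ on the sets $S_0$, $S_t$ and $S_1$ of Theorem \ref{th:interp}, and let $\Delta=X_1-X_0$.

Given $(S_0,S_1)$, the variable $X_t-X_0$ has mean $t\Delta$ and variance at most $t\Delta$. On the event $\{X_1\geq L,\ |X_0|<z\}$ we have $t\Delta\geq tL-tz\geq4z$. On this event, Chebyshev's inequality shows that $X_t\geq X_0+t\Delta/2\geq z$ with conditional probability at least $1-4/(t\Delta)\geq1/2$. Since $Pr(|X_0|\geq z)\leq z^{-2}$, we get
\[
Pr(X\geq L\,|\,\cE)=Pr(X_1\geq L)\leq z^{-2}+2Pr(X_t\geq z).
\]
Let $\theta=\log(e/v)\geq1$. By Theorem \ref{th:interp} and (F2) with $\phi=\theta\,1\{X\geq z\}$,
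\[
\theta\,Pr(X_t\geq z)\leq t\ell\theta+e^\theta Pr(X\geq z)\leq\frac{5\theta}{z^2}+\frac ev\cdot\frac{v}{z^2}.
\]
Thus $Pr(X_t\geq z)\leq(5+e)/z^2$, and the lemma follows from $11+2e<17$.
\end{proof}

\begin{lemma}\label{lem:four}
There is an absolute constant $K\geq1$ such that, under $(H_0)$,
\[
E(F_a^4)\leq K\sigma_a^2(\sigma_a^2+R_a^2),\qquad\forall a\in\mathbb R^U .
\]
\end{lemma}

\begin{proof}
Fix the design, and let $\kappa$ be the smallest non-negative number such that
\begin{equation}\label{eq:kappa}
Pr(F_a\geq x)\leq\kappa\,\sigma_a^2w_a^3\,x^{-5},\qquad\forall a\in\mathbb R^U,\ \forall x>0 .
\end{equation}
Since $F_a\leq nw_a$, Chebyshev's inequality gives $\kappa\leq n^3<\infty$. We show that $\kappa$ is bounded by an absolute constant. Let $x_0=10^{14}$, for which
\begin{equation}\label{eq:x0}
17\cdot10^5\left\{\frac{10(1+5\log x)}{x}\right\}^{2/3}\leq0.2,\qquad\forall x\geq x_0 .
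\end{equation}
By scaling, it is enough to consider a vector $a$ with $w_a=1$ and $v=\sigma_a^2>0$. For $x\leq x_0$, Chebyshev's inequality gives $Pr(F_a\geq x)\leq x_0^3vx^{-5}$. Suppose now that $x>x_0$.

\emph{Splitting the weights.} For $c\in[\min a_k,\max a_k]$, put
\[
a'_k=\max(a_k-c,0),\qquad a''_k=\min(a_k-c,0),\qquad A=\{k:a_k>c\}.
\]
Then $F_a=X+Y$, where $X=F_{a'}$ is non-decreasing in $(I_k,k\in A)$ and $Y=F_{a''}$ is non-increasing in $(I_l,l\notin A)$. By NA, $Cov(X,Y)\geq0$, so $\sigma_{a'}^2+\sigma_{a''}^2\leq v$. Also $R_{a'}+R_{a''}=R_a$, and therefore $w_{a'}^2+w_{a''}^2\leq1$. As $c$ runs through its interval, $(w_{a'},w_{a''})$ moves continuously from $(1,0)$ to $(0,1)$. We choose $c$ such that $w_{a'}=w_{a''}\leq2^{-1/2}$.

\emph{The recursion.} With $\cE=\{Y\geq x/10\}$, we have
\begin{equation}\label{eq:three}
Pr(F_a\geq x)\leq Pr(X\geq0.9x)+Pr(Y\geq0.9x)+Pr(\{X\geq x/10\}\cap\cE).
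\end{equation}
By \eqref{eq:kappa}, the sum of the first two terms is at most
\[
\kappa(\sigma_{a'}^2+\sigma_{a''}^2)\,2^{-3/2}(0.9x)^{-5}\leq0.6\,\kappa vx^{-5}.
\]
If $Pr(\cE)\leq vx^{-5}$, the third term in \eqref{eq:three} is at most $vx^{-5}$. Otherwise
\[
\log\{1/Pr(\cE)\}\leq\log(1/v)+5\log x\leq(1+5\log x)\log(e/v).
\]
Since $0\leq a'_k\leq R_a\leq1$, Lemma \ref{lem:joint} then applies with $\ell=1+5\log x$ and $L=x/10$. Moreover $Pr(\cE)\leq10^5\kappa vx^{-5}$ by \eqref{eq:kappa}. In view of \eqref{eq:x0}, the third term is at most $0.2\,\kappa vx^{-5}$ in this case.

Collecting the cases and using the minimality of $\kappa$, we find that $\kappa\leq\max(x_0^3,\ 0.8\kappa+1)$. As $\kappa$ is finite, $\kappa\leq x_0^3$.

\emph{Integration.} We use Chebyshev's inequality below $x_0$, and \eqref{eq:kappa} for $a$ and $-a$ above $x_0$. For $w_a=1$ this gives
\[
E(F_a^4)=\int_0^\infty4x^3Pr(|F_a|\geq x)\,dx\leq2x_0^2v+\frac{8\kappa v}{x_0}\leq10x_0^2v .
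\]
The lemma holds with $K=10x_0^2$.
\end{proof}

We now introduce the tilted designs. Let $0\leq a_k\leq R$ for all $k$, let $\lambda\geq0$, and define
\begin{equation}\label{eq:tilt}
p_\lambda(s)\propto p(s)\exp\Big(\lambda\sum_{k\in s}a_k\Big).
\end{equation}
The CNA property is not in general preserved by tilting, so we write $p_\lambda$ as a mixture of CNA designs. Draw $S$ from $p_\lambda$, and form a subsample $J$ by keeping each $k\in S$ independently with probability $1-e^{-\lambda a_k}\leq\lambda R$. We write $E_\lambda$ and $V_\lambda$ for the expectation and variance in this experiment. Alternating between $S$ and $J$ gives a version of the field dynamics of \citet{CFYZ}. We analyse it by the classical contraction argument \citep[Theorem 13.1]{LP}, using the stochastic covering coupling of \citet{PP}.

\begin{lemma}\label{lem:tilt}
Under $(H_0)$, the distribution of $S$ given $J=j$ is $p(\cdot\,|\,j\subset S)$. Moreover, for any function $h$ of $S$,
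\[
V_\lambda\{E_\lambda(h\,|\,J)\}\leq2\lambda R\,V_\lambda(h).
\]
\end{lemma}

\begin{proof}
For $j\subset s$, the probability of $\{S=s,J=j\}$ is proportional to $p(s)\prod_{k\in j}(e^{\lambda a_k}-1)$. This gives the first statement, and shows that the support $\mathcal J$ of $J$ is closed under taking subsets.

Let $j+l\in\mathcal J$ with $l\notin j$. We claim that $p(\cdot\,|\,j\subset S)$ and $p(\cdot\,|\,j+l\subset S)$ can be coupled so that the two samples are equal or differ by the exchange of one unit. This is clear if $\pi_{l|j}=1$. Otherwise, work under $p(\cdot\,|\,j\subset S)$, which is NA. By (F1), the set $S\setminus\{l\}$ given $l\in S$ can be realized as a subset of the set $S$ given $l\notin S$. These sets have sizes $n-1$ and $n$. The claim follows, since $p(\cdot\,|\,j\subset S)$ is a mixture of its conditional distributions given $l\in S$ and given $l\notin S$.

Subsample the two coupled samples, using the same random draws for their common units. The resulting sets $J',J''\in\mathcal J$ satisfy $E|J'\triangle J''|\leq2\lambda R$.

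Let $T$ be the operator $h\mapsto E_\lambda(h|J)$, from the centred functions of $S$ to the centred functions of $J$. Its adjoint is $T^*f=E_\lambda\{f(J)|S\}$. Let $\Lip(f)$ be the maximum of $|f(j+l)-f(j)|$ over $j+l\in\mathcal J$. Passing through $J'\cap J''$, we have $|f(J')-f(J'')|\leq\Lip(f)\,|J'\triangle J''|$. Taking expectations yields
\[
\Lip(TT^*f)\leq2\lambda R\,\Lip(f).
\]
A non-zero centred function on $\mathcal J$ has $\Lip(f)>0$. Every eigenvalue of $TT^*$ is therefore at most $2\lambda R$, that is, $\|T\|^2\leq2\lambda R$.
\end{proof}

\subsubsection{Proof of the theorem}

\begin{proof}
We may assume that $\sigma>0$. Take $a_k=\check y_k-\min_l\check y_l\in[0,R]$, so that $F=F_a=\HT-t_y$. Let $\psi(\lambda)=\log Ee^{\lambda F}$, $m=E_\lambda F$ and $v(\lambda)=V_\lambda(F)$. Then $\psi''=v$ and $v'=E_\lambda(F-m)^3$. With $K$ as in Lemma \ref{lem:four}, put
\[
B=32K,\qquad b=B(\sigma^2+R^2)^{1/2},
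\]
and let $0\leq\lambda<1/b$. In particular $\lambda R\leq1/(32K)$.

Let $m_J$ and $v_J$ be the conditional mean and variance of $F$ given $J$. Put $h=(F-m)^2$ and $H=E_\lambda(h|J)=v_J+(m_J-m)^2$. By Lemma \ref{lem:tilt}, the design given $J$ satisfies $(H_0)$. Lemma \ref{lem:four} therefore gives
\[
E_\lambda(h^2|J)\leq8Kv_J(v_J+R^2)+8(m_J-m)^4\leq8K(H^2+R^2H).
\]
Now $E_\lambda H=v$, and $E_\lambda H^2\leq v^2+2\lambda R\,E_\lambda h^2$ by Lemma \ref{lem:tilt}. Hence
\[
E_\lambda h^2\leq8Kv(v+R^2)+\tfrac12E_\lambda h^2,
\]
so that $E_\lambda(F-m)^4\leq16Kv(v+R^2)$. With $w=(v+R^2)^{1/2}$, the Cauchy-Schwarz inequality yields
\begin{equation}\label{eq:ode}
v'\leq\{v\,E_\lambda(F-m)^4\}^{1/2}\leq4\sqrt K\,vw\leq2Bvw .
\end{equation}
It follows that $w'\leq Bw^2$, that is, $(1/w)'\geq-B$. Since $Bw(0)=b$, we obtain $Bw(\lambda)\leq b/(1-b\lambda)$. Inserting this in \eqref{eq:ode} gives $(\log v)'\leq2b/(1-b\lambda)$, and thus $v(\lambda)\leq\sigma^2/(1-b\lambda)^2$. As $\psi(0)=\psi'(0)=0$, two integrations give
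\[
\psi'(\lambda)\leq\frac{\sigma^2\lambda}{1-b\lambda},\qquad\psi(\lambda)\leq\frac{\sigma^2\lambda^2}{2(1-b\lambda)}.
\]
By (F3), inequality \eqref{eq:main} holds with $C=64K$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:two}}

\begin{proof}
After a translation and a scaling, $\check y$ is the indicator of a set $A$ and $R=1$. Let $Z=|S\cap A|$, $X=Z-EZ$, $x=N\epsilon$ and $z=x/(\sigma+2)$. We must show that $\cE=\{X\geq x\}$ has probability at most $2e^{-z/5}$.

This is trivial for $z\leq3$. For $3\leq z\leq8$, Chebyshev's inequality gives $Pr(\cE)\leq1/9\leq2e^{-8/5}$. Suppose that $z>8$ and $Pr(\cE)>0$. Since $Z=n-|S\setminus A|$, Theorem \ref{th:interp} applies to $\cE$. We take $t=8/z$, and we write $X_t$ for the value of $X$ on $S_t$.

Let $x'$ be the smallest number such that $x'\geq x$ and $x'+EZ$ is an integer. Then $|S_1\setminus S_0|\geq(x'-X_0)_+$. Hence $X_t$ is stochastically larger than $Y=X_0+W$, where $W$ is binomial with parameters $(x'-X_0)_+$ and $t$ given $X_0$. We have $\mu=EY\geq tx=8(\sigma+2)$. As $E(Y|X_0)$ is a $1$-Lipschitz function of $X_0$, we also have $V(Y)\leq\sigma^2+\mu$. Therefore
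\[
\frac{V(Y)}{\mu^2}\leq\frac{\sigma^2+8(\sigma+2)}{64(\sigma+2)^2}=\frac{(\sigma+4)^2}{64(\sigma+2)^2}\leq\frac1{16},\qquad\frac{V(X_0)}{\mu^2}\leq\frac1{64}.
\]
By Cantelli's inequality, $Pr(X_t\geq\mu/2)\geq4/5$ and $Pr(X_0\geq\mu/2)\leq1/17$. The data processing inequality then gives
\[
\frac8z\log\frac1{Pr(\cE)}\geq\KL(\nu_t|\nu_0)\geq\frac45\log\frac{68}{5}+\frac15\log\frac{17}{80}>\frac85 ,
\]
so that $Pr(\cE)\leq e^{-z/5}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:opt}}\label{app:opt}

\begin{proof}
For $1\leq\tau\leq x\leq n/8$, Theorem \ref{th:main} gives $Q\leq\exp[-x/\{(2+2C)\tau\}]$. Theorem \ref{th:syg}, which is proved independently in Appendix \ref{app:syg}, gives $Q\leq\exp\{-x^2/(2n)\}$. The upper bound follows by taking the geometric mean.

For the lower bound, let $U$ be the union of two disjoint sets $A$ and $B$ of size $n$, and put
\[
p(s)\propto\exp\Big(-\frac2\tau\,\Big||s\cap A|-\frac n2\Big|\Big),\qquad|s|=n .
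\]
By symmetry $\pi_k=1/2$. We take for $\check y$ the indicator of $A$, so that $R=1$ and $\HT-t_y=|S\cap A|-n/2$.

\emph{The design is CNA.} Fix some indicators, and let $A'\subset A$ and $B'\subset B$ be the sets of remaining units. The conditional design selects a subset $s$ of $A'\cup B'$, of some fixed size $n'$, with probability proportional to $q(|s\cap A'|)$, where $q$ is a positive log-concave sequence. For $k\in A'$ and $l\in B'$, exchangeability within $A'$ and within $B'$ gives
\[
Cov(I_k,I_l)=-\frac{V(|S\cap A'|)}{|A'|\,|B'|}\leq0 .
\]
For distinct $k,l\in A'$, the probability of $\{I_k=i,I_l=i'\}$ is proportional to $d_{i+i'}$, where
\[
d_m=\sum_z\binom{|A'|-2}{z}\,q(z+m)\binom{|B'|}{n'-z-m}.
\]
Log-concave sequences without internal zeros are closed under products, reflection and convolution. Hence $d_0d_2\leq d_1^2$, which means that $Cov(I_k,I_l)\leq0$. The same holds within $B'$. By the Feder-Mihail theorem recalled in Section \ref{sub:assum}, the design is CNA.

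\emph{Variance.} For an integer $j$, let $\beta_j=\binom{n}{n/2+j}/\binom{n}{n/2}$. Then
\[
Pr(\HT-t_y=j)=\Gamma^{-1}\beta_j^2e^{-2|j|/\tau},
\]
where $\Gamma\leq\sum_{j\in\mathbb Z}e^{-2|j|/\tau}=\coth(1/\tau)\leq1+\tau\leq2\tau$. Since $\beta_j$ is non-increasing in $|j|$, $\sigma^2$ is at most the variance of the distribution on $\mathbb Z$ proportional to $e^{-2|j|/\tau}$. This variance is $1/\{2\sinh^2(1/\tau)\}\leq\tau^2$.

\emph{Tail.} For $0\leq j\leq n/4$,
\[
\beta_j^{-1}=\prod_{i=1}^j\Big(1+\frac{2i-1}{n/2-i+1}\Big)\leq e^{4j^2/n}.
\]
The interval $[x,x+\tau]$ contains at least $\tau/2$ integers, each of them at most $2x\leq n/4$. Therefore
\[
Pr(\HT-t_y\geq x)\geq\frac14\exp\Big(-\frac{4x}{\tau}-\frac{32x^2}{n}\Big),
\]
and the lower bound follows because $x\geq\tau$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:designs}}

\begin{proof}
Let $\mathbb H$ be the open upper half-plane, and call a polynomial stable if it has no zero in $\mathbb H^N$. We first recall a standard closure property. Let $P$ be stable and affine in each variable. As a function of $z_k$ it has no root in $\mathbb H$, so $\mathrm{Im}(\partial_kP/P)\leq0$ on $\mathbb H^N$. Let $P_r=\sum_kr_k\partial_kP$ with $r_k\geq0$, and suppose that $P_r$ is not the zero polynomial. Then $\mathrm{Im}(P_r/P)\leq0$ on $\mathbb H^N$, and by the open mapping theorem $P_r/P$ does not vanish there. Thus $P_r$ is stable.

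We use the descriptions in \citet[Algorithms 2 and 3]{CG}. Till\'e's procedure starts from $U$, whose generating polynomial $z_1\cdots z_N$ is stable. Each step removes one unit, a remaining unit $k$ being chosen with a probability $r_k$ which depends on the step but not on the current set. This changes the generating polynomial $P$ into $P_r$, and so preserves stability.

Chao's procedure starts from the reservoir $\{1,\dots,n\}$, with polynomial $z_1\cdots z_n$. At step $t$, unit $t$ enters with a deterministic probability $\alpha$. It then replaces unit $k$ of the reservoir with a probability $r_k$ which again does not depend on the current set. The new generating polynomial is
\[
(1-\alpha)P+\alpha z_tP_r=z_tP\Big(\frac{1-\alpha}{z_t}+\alpha\frac{P_r}{P}\Big).
\]
On $\mathbb H^N$, the last factor has negative imaginary part if $\alpha<1$, and is non-zero if $\alpha=1$. Stability is again preserved.

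These two designs are thus strongly Rayleigh, and hence CNA by \citet[Theorem 4.9]{BBL}. Finally, a generalized Midzuno sample is the complement of a sample drawn by Till\'e's procedure \citep[Section 6.3.5]{Tille06}. As observed by \citet{CG}, the CNA property is preserved when every $I_k$ is replaced by $1-I_k$.
\end{proof}

\subsection{Proof of Theorem \ref{th:syg}}\label{app:syg}

\begin{lemma}\label{lem:marg}
Suppose that $(H_1)$ holds. Let $0\leq a_k\leq1$ for all $k$, let $\lambda\geq0$, and let $\pi_l(\lambda)$ be the inclusion probability of unit $l$ under the design \eqref{eq:tilt}. Then
\[
|\pi_l(\lambda)-\pi_l|\leq(e^\lambda-1)\pi_l .
\]
\end{lemma}

\begin{proof}
Put $u_k=e^{\lambda a_k}-1$ and $u=e^\lambda-1$. We have $\pi_l(\lambda)=\pi_l(1+u_l)Z_l/Z$, where
\[
Z=E\prod_{k\in S}(1+u_k),\qquad Z_l=E\Big\{\prod_{k\in S\setminus\{l\}}(1+u_k)\,\Big|\,l\in S\Big\}.
\]
Since $0\leq u_l\leq u$, it is enough to prove that $0\leq Z-Z_l\leq uZ$.

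Let $\rho(k|j)=\pi_{k|j}$ if $k\notin j$ and $Pr(j\subset S)>0$, and let $\rho(k|j)=0$ otherwise. By $(H_1)$, $\rho(k|j)$ is non-increasing in the set $j$. For a sequence $(k_1,\dots,k_m)\in U^m$, put
\[
\alpha_i=\rho(k_i\,|\,\{k_1,\dots,k_{i-1}\}),\qquad\beta_i=\rho(k_i\,|\,\{l,k_1,\dots,k_{i-1}\})\leq\alpha_i .
\]
Expanding the products gives $Z=\sum_{m\geq0}\zeta_m/m!$ and $Z_l=\sum_{m\geq0}\zeta'_m/m!$, where
\[
\zeta_m=\sum_{k_1,\dots,k_m}\prod_{i=1}^mu_{k_i}\alpha_i,\qquad\zeta'_m=\sum_{k_1,\dots,k_m}\prod_{i=1}^mu_{k_i}\beta_i .
\]
In particular $Z_l\leq Z$. For the other inequality, we use the identity
\[
\prod_{i=1}^m\alpha_i-\prod_{i=1}^m\beta_i=\sum_{i=1}^m\beta_1\cdots\beta_{i-1}(\alpha_i-\beta_i)\,\alpha_{i+1}\cdots\alpha_m .
\]
Consider the contribution of the $i$-th term to $\zeta_m-\zeta'_m$. Deleting the $i$-th entry from the conditioning sequences can only increase $\alpha_{i+1},\dots,\alpha_m$, and makes them independent of $k_i$. If $\beta_1\cdots\beta_{i-1}>0$, the units $l,k_1,\dots,k_{i-1}$ are distinct and have a positive joint inclusion probability. The sample size being fixed, we then have
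\[
\sum_{k_i\in U}u_{k_i}(\alpha_i-\beta_i)\leq u\{(n-i+1)-(n-i)\}=u .
\]
Bounding $\beta_1\cdots\beta_{i-1}$ by $\alpha_1\cdots\alpha_{i-1}$ and summing over the other $m-1$ indices, we find that the contribution is at most $u\,\zeta_{m-1}$. Hence $\zeta_m-\zeta'_m\leq mu\,\zeta_{m-1}$ for $m\geq1$. Dividing by $m!$ and summing gives $Z-Z_l\leq uZ$.
\end{proof}

\begin{proof}[Proof of the theorem]
By scaling we may assume that $R=1$. Let $a_k=\check y_k-\min_l\check y_l$ and $\psi(\lambda)=\log Ee^{\lambda F_a}$. Let $c$ attain the minimum in the definition of $D$. Since $\sum_k\pi_k(\lambda)=\sum_k\pi_k=n$, Lemma \ref{lem:marg} gives
\[
\psi'(\lambda)=\sum_{k\in U}\{\pi_k(\lambda)-\pi_k\}(\check y_k-c)\leq(e^\lambda-1)D .
\]
Dividing by $\lambda$ and letting $\lambda\to0$ proves the inequality $\sigma^2\leq RD$ used in Section \ref{sec:cna}. Integrating, we get for $0\leq\lambda<3$
\[
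\psi(\lambda)\leq D(e^\lambda-1-\lambda)\leq\frac{D\lambda^2}{2(1-\lambda/3)},
\]
and \eqref{eq:syg} follows from (F3).
\end{proof}

\end{document}
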